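\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\hT}{\widehat T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cp}[1]{[\![#1]\!]}

\title{Tensor Factorization with Missing Data: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jain and Oh that alternating minimization recovers an incoherent,
orthogonally decomposable $n\times n\times n$ tensor of rank $r$ from about $n^{3/2}r^5\log^4 n$
random entries, and we give a short proof of it. Three properties of the sampling pattern follow
from the scalar Bernstein inequality, and from there the analysis of the iterates is deterministic.
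It needs no Kahn--Szemer\'edi case analysis and no independence between samples and iterates, so it
applies with or without sample splitting. Uniqueness of the minimum-rank completion, which is part
of their statement, follows from a counting argument. Their theorem leaves the number of starting
vectors for the power method unspecified. We use either exponentially many uniform ones, or
polynomially many computed from the data.
\end{abstract}

\section{Introduction}

A low-rank tensor can often be reconstructed from a small fraction of its entries. One of the first
guarantees of this kind is due to Jain and Oh \cite{JO14}, who analyzed alternating minimization
started from the tensor power method. Their proof has three long parts. The norm of the sampling
error is bounded by splitting triples into light and heavy ones, proving a discrepancy property, and
treating seven cases. The perturbation theory of the power method is imported from \cite{AGHKT14}.
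Local convergence rests on seven lemmas and on fresh samples at each step.

We replace each part by an argument of less than a page. The main observation is that the power
method lands within distance $n^{-1/4}$ of the true factors. At that distance, counting the samples
in each fiber is enough to control the least squares step for all iterates at once.

\noindent{\bf Problem formulation.}
Let $u_1,\dots,u_r\in\R^n$ be orthonormal, let $U$ be the matrix with these columns, and let
\begin{equation}\label{eq:model}
T=\sum_{\ell=1}^r\sigma_\ell\,u_\ell^{\otimes3},\qquad \|u_\ell\|_\infty\le b:=\frac{\mu}{\sqrt n}.
\end{equation}
The bound on the entries is called $\mu$-incoherence, and it forces $\mu\ge1$. After changing signs
we may assume $\sigma_\ell>0$. We put $\kappa=\smax/\smin$. An \emph{orbit} is the set of
permutations of a triple in $[n]^3$. A \emph{sample of rate $p$} is a set $\Omega\subseteq[n]^3$
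that contains each orbit independently with probability $p$. The map $\PO$ sets the entries outside
$\Omega$ to zero, and the task is to recover $T$ from $\PO(T)$.

\noindent{\bf Notations.}
We write $X[x,y,z]=\sum X_{ijk}x_iy_jz_k$. Leaving indices free gives the vector $X[I,y,z]$ and the
matrix $X[I,I,z]$. The operator norm $\|X\|$ is the maximum of $|X[x,y,z]|$ over unit vectors, and
$\|X\|\le\|X\|_F$. The largest absolute entry is $\|\cdot\|_\infty$ and the entrywise product is
$\circ$, so $\|x\circ y\|_2\le\|x\|_2\|y\|_\infty$. With $J$ the all-ones tensor, the \emph{mask} of
$\Omega$ is $W=p^{-1}\PO(J)$. We abbreviate $L=\log n$ and $\alpha=pn^{3/2}$. The numerical constant
$C_0$ is fixed and sufficiently large. The letter $C$ stands for numerical constants that do not
depend on $C_0$.

\subsection{Algorithm}\label{sec:algo}

The ideal estimator solves
\begin{equation}\label{eq:prob}
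\text{minimize }\ \mathrm{rank}(\hT)\quad\text{subject to}\quad\PO(\hT)=\PO(T),
\end{equation}
where rank means CP rank. The method of \cite{JO14} is Algorithm~\ref{alg}. We have written out the
normalization by $1/p$ that their analysis uses.

\begin{algorithm}[ht]
\caption{Alternating minimization \cite{JO14}}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $(\lambda_\ell,v_\ell)_{\ell\le r}$ by the robust tensor power method applied to
$p^{-1}\PO(T)=W\circ T$.
\STATE Clip the entries of each $v_\ell$ to $[-b,b]$ and rescale to unit length.
\FOR{$t=1,\dots,\tau$}
\STATE For each $q$, let $w_q=\arg\min_w\big\|\PO\big(T-w\otimes v_q\otimes v_q-
\sum_{\ell\ne q}\lambda_\ell v_\ell^{\otimes3}\big)\big\|_F$.
\STATE For each $q$, set $\lambda_q=\|w_q\|_2$ and $v_q=w_q/\|w_q\|_2$.
\ENDFOR
\STATE Return $\hT=\sum_\ell\lambda_\ell v_\ell^{\otimes3}$.
\end{algorithmic}
\end{algorithm}

The pseudocode in \cite{JO14} reuses $\Omega$, while the analysis there uses \emph{sample
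splitting}: the revealed orbits are distributed uniformly at random among $r\tau$ parts, one for each
least squares problem. Each part is a sample of rate $p/(r\tau)$. We treat both versions together.

The robust tensor power method \cite{AGHKT14} has $r$ rounds. Given the current tensor $S$ and a
list of unit vectors, called \emph{starts}, a round applies $N$ steps
$x\mapsto S[I,x,x]/\|S[I,x,x]\|_2$ to each start (leaving $x$ fixed if $S[I,x,x]=0$). It selects the
result with the largest value $S[x,x,x]$ and applies $N$ more steps to obtain $v$. It then outputs
$v$ and $\lambda=S[v,v,v]$, and replaces $S$ by $S-\lambda v^{\otimes3}$.

We take $N=\lceil\log_2n\rceil$. The starts may be \emph{uniform}, as in \cite{JO14}, in which case
we draw $50^n$ of them per round. They may instead be the $O(n\log n)$ \emph{spectral} starts of
Appendix~\ref{app:starts}, in which case the algorithm runs in polynomial time.

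\subsection{Main Result}

The two logarithms involving $\varepsilon$ below are read as $1$ when they are smaller than $1$.
Some such convention is implicit in \cite{JO14}, since otherwise the hypothesis would allow $p=0$.

\begin{theorem}\label{thm:main}
Let $T$ be as in \eqref{eq:model}, let $\varepsilon>0$, and let $\Omega$ be a sample of rate
\begin{equation}\label{eq:hyp}
p\ \ge\ 4C_0\,\frac{\mu^6r^5\kappa^4(\log n)^4\,\log(r\|T\|_F/\varepsilon)}{n^{3/2}}.
\end{equation}
Then, with probability at least $1-n^{-5}$,
\begin{itemize}
\item $T$ is the only optimal solution of \eqref{eq:prob}; and
\item with $\tau=\lfloor\log_2(4\sqrt r\,\|T\|_F/\varepsilon)\rfloor$, Algorithm~\ref{alg}, with or
without sample splitting, returns $\hT$ with $\|T-\hT\|_F\le\varepsilon$.
\end{itemize}
Without sample splitting, it is enough that $p\ge p_0:=C_0\,\mu^6r^4\kappa^4(\log n)^4/n^{3/2}$.
\end{theorem}

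This is Theorem 1.1 of \cite{JO14} with a slightly smaller failure probability. The last sentence is
an addition that the proof gives at no cost.

The statement in \cite{JO14} does not mention the number of starts. The surrounding text asserts
that $(r\log n)^{O(1)}$ uniform starts suffice, citing \cite[Theorem 5.1]{AGHKT14}. That theorem,
however, concerns tensors whose rank equals their dimension, and Section~\ref{sec:open} shows that
the inference fails for $r\ll n$. We do not prove this side claim, or the nearly linear running time
derived from it. Appendix~\ref{app:starts} is included only to obtain polynomial time. The proof for
uniform starts does not use it.

\subsection{Related Work}

{\em Tensor decomposition and completion}:
The algorithm and the plan of initialization followed by contraction are from \cite{JO14}, and the
clipping step is from \cite{JNS13}. That deflation errors have a second-order effect near the
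remaining factors is an idea of \cite{AGHKT14}. Later guarantees at about $n^{3/2}$ samples
\cite{MS18,XY19,LM20,CLPC22} concern other algorithms. The closest is that of Cai, Li, Poor and Chen
\cite{CLPC22}, who avoid sample splitting for gradient descent, in a more general noisy model, by a
leave-one-out analysis. They also caution against randomly started power iterations in their
Section~3.3, and our spectral starts are a variant of their initialization. Deducing recovery from
deterministic properties of the mask is familiar for matrices \cite{BJ14}.

{\em Spectral analysis of tensors and hypergraphs}:
The norm bound in \cite{JO14} adapts the Kahn--Szemer\'edi method \cite{FKS89}. Bounds comparable to
or sharper than our Theorem~\ref{thm:norm} are known \cite{LCL20,ZZ21,Boe24}, and recent work
removes logarithmic factors \cite{LP26,ZZ26}. We claim only a short proof of a bound that suffices
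here. The reduction to sign vectors at a logarithmic cost is classical \cite{BN04,BL06}, and related
discretizations for tensors appear in \cite{NDT15,YZ16}. Test vectors with very unequal supports are
also handled by summing over whole fibers in \cite{JO14,LP26}.

{\em Unique completion}:
We did not find an argument for the first conclusion of Theorem~\ref{thm:main} in \cite{JO14}. It
does not follow from convergence of the algorithm, because a competitor in \eqref{eq:prob} need not
be symmetric, orthogonal or incoherent. The results of \cite{AW17,HT24} are for generic tensors. For
a fixed incoherent matrix, Yan et al.\ \cite{Yan26} prove uniqueness by combining coordinate peeling
with the zero-pattern bound of R\'onyai, Babai and Ganapathy \cite{RBG01}. We combine the argument
of \cite{RBG01} with a skeleton decomposition \cite{GTZ97} chosen by volume sampling \cite{DRVW06}.

\section{Analysis of the Alternating Minimization Algorithm}

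This section states the results on initialization, contraction and uniqueness, and derives
Theorem~\ref{thm:main} from them. Their full proofs are in Appendices
\ref{app:init}--\ref{app:unique}. We fix
\[
c=10^{-4},\qquad \eta=\frac{c}{r\kappa},\qquad \delta=\eta\,n^{-1/4},
\qquad\text{so that}\qquad r\smax\,\eta=c\,\smin .
\]
The range $p_0\le p\le1$ corresponds to
\begin{equation}\label{eq:alpha}
C_0\,\mu^6r^4\kappa^4L^4\ \le\ \alpha\ \le\ n^{3/2}.
\end{equation}
We assume $n\ge2$ and $p_0\le 1$, since the theorem is otherwise vacuous. Then \eqref{eq:alpha}
makes $n$ as large as we wish and gives $\delta\ge1/n$. For unit vectors $u,v$, a vector $w\ne0$ and
$\sigma>0$, the triangle inequality gives
\begin{equation}\label{eq:facts}
\Big\|\frac{w}{\|w\|_2}-u\Big\|_2\le\frac{2\|w-\sigma u\|_2}{\sigma},\qquad
\|\lambda v^{\otimes3}-\sigma u^{\otimes3}\|_F\le|\lambda-\sigma|+3\sigma\|v-u\|_2 .
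\end{equation}

\subsection{Initialization Analysis}

We begin with the norm of the sampling error. Since $pn+L\le2\alpha$ when $\alpha\ge L$, the
following bound contains Theorem 2.1 of \cite{JO14}.

\begin{theorem}\label{thm:norm}
For every symmetric tensor $X$ and every rate $p$, with probability at least $1-4n^{-10}$,
\[
\|\PO(X)-pX\|\le C\,\|X\|_\infty\,L^2\sqrt{pn+L}.
\]
\end{theorem}

Each slice of a mask defines a positive semidefinite form on $n\times n$ matrices,
\[
\ip{A}{B}_{(i)}=\sum_{j,k}W_{ijk}A_{jk}B_{jk},
\]
with seminorm $\|\cdot\|_{(i)}$. Put $P_\ell=u_\ell\otimes u_\ell$. We call the mask \emph{regular}
if, for all $i,j,\ell,q$,
\begin{align}
\textstyle\sum_kW_{ijk}&\le\sqrt n/b^2,\tag{R1}\label{R1}\\
\|W-J\|&\le\eta/b^3,\tag{R2}\label{R2}\\
\big|\ip{P_\ell}{P_q}_{(i)}-\mathbf 1_{\ell=q}\big|&\le\eta\delta.\tag{R3}\label{R3}
\end{align}
None of these conditions refers to the iterates.

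\begin{lemma}\label{lem:regular}
The mask of a sample of rate $p\ge p_0$ is regular with probability at least $1-n^{-8}$.
\end{lemma}

An estimate $(\lambda_\ell,v_\ell)_{\ell\le r}$ with unit vectors $v_\ell$ is \emph{$h$-close} if,
for all $\ell$,
\[
|\lambda_\ell-\sigma_\ell|\le h\sigma_\ell,\qquad\|v_\ell-u_\ell\|_2\le h,\qquad
\|v_\ell\|_\infty\le2b .
\]
A list of starts is \emph{adequate} if each $u_\ell$ is within distance $1/20$ of some start.

\begin{lemma}\label{lem:init}
If $W$ is regular and every round has an adequate list, then lines 1--2 of Algorithm~\ref{alg}
produce a $\delta$-close estimate, up to relabeling.
\end{lemma}

\subsection{Alternating Minimization Analysis}

\begin{theorem}\label{thm:contract}
Let $h\le\delta$. If each least squares problem uses a regular mask, then lines 4--5 of
Algorithm~\ref{alg} turn every $h$-close estimate into an $(h/2)$-close estimate.
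\end{theorem}

{\em Difference from the earlier analysis}:
The corresponding result of \cite{JO14} works at distance of order $\eta$. It treats one fixed
estimate, so concentration must be proved afresh at each step. At distance $\delta$, condition
\eqref{R1} already forces $v_\ell\otimes v_\ell$ to be close to $P_\ell$ in every slice seminorm.
Thus \eqref{R3}, which concerns only the true factors, controls the normal equations of every
estimate.

\subsection{Uniqueness Analysis}

\begin{theorem}\label{thm:unique}
If $p\ge648\,\mu^6r^4L/n^2$, then with probability at least $1-n^{-8}$, no tensor $S\ne T$ of CP
rank at most $r$, symmetric or not, agrees with $T$ on $\Omega$.
\end{theorem}

The reason is that a competitor which differs from $T$ in few entries comes from changing few rows
of the factors. This leaves few enough possible sets of disagreement for a union bound.

\subsection{Proof of Theorem \ref{thm:main}}

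We have $\tau\le4\log(r\|T\|_F/\varepsilon)$, so \eqref{eq:hyp} gives $p/(r\tau)\ge p_0$, and in
particular $r\tau\le n^{3/2}$. By Lemma~\ref{lem:regular}, the masks of $\Omega$ and of all its
parts are regular, except with probability $(r\tau+1)n^{-8}\le n^{-6}$. Without splitting there is
only one mask, and $p\ge p_0$ suffices. In both cases Theorem~\ref{thm:unique} applies. It gives the
first conclusion, because $T$ is feasible and has rank at most $r$.

By the usual volume bound, $41^n$ caps of radius $1/20$ cover the sphere, so each has measure at
least $41^{-n}$. Hence uniform starts are adequate in all rounds, except with probability
$r^2\exp(-(50/41)^n)\le n^{-7}$. For spectral starts the same bound is Lemma~\ref{lem:starts}. The
failure probabilities add up to less than $n^{-5}$.

Outside these events, Lemma~\ref{lem:init} and Theorem~\ref{thm:contract} show that the final
estimate is $2^{-\tau}\delta$-close. By \eqref{eq:facts} and $\|T\|_F^2=\sum_\ell\sigma_\ell^2$,
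\[
\|T-\hT\|_F\le4\cdot2^{-\tau}\delta\sum_\ell\sigma_\ell
\le4\sqrt r\,\|T\|_F\,2^{-\tau}\delta\le2\delta\varepsilon\le\varepsilon .
\]
This proves the second conclusion.\qed

\subsection{Random Starts and an Open Problem}\label{sec:open}

A small error in operator norm does not by itself let a few uniform starts succeed (compare
\cite{WA16}). Take orthonormal $u,w$, a small $\gamma>0$, and $S=u^{\otimes3}+E$, where $E$ is the
symmetric tensor with $E[x,x,x]=\gamma\ip wx\|x\|_2^2$. Then $\|E\|=\gamma$. For a unit vector $x$
with $s=\ip ux$ and $t=\ip wx$, we have $y:=S[I,x,x]=s^2u+\frac\gamma3(w+2tx)$. Therefore
\[
\frac{|\ip uy|}{\|y\|_2}\le\frac{|\ip uy|}{\ip wy}
\le\frac{3s^2/\gamma+2|st|}{1+2t^2}\le\frac{3s^2}{\gamma}+\frac{|s|}{\sqrt2}.
\]
So the iterates never leave the band $|s|\le\gamma/12$, and a uniform start lies in this band except
with probability $2e^{-n\gamma^2/288}$. This $E$ is not a sampling error. We leave open how many
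uniform starts are really needed at the rate \eqref{eq:hyp}.

\appendix

\section{Proofs for the Initialization Analysis}\label{app:init}

Bernstein's inequality says that a sum of independent centered variables, each bounded by $R$ and
with total variance $V$, exceeds $\sqrt{2Vt}+2Rt/3$ in absolute value with probability at most
$2e^{-t}$. Fix a tensor $Y$ and group its entries by orbits. An orbit has at most six elements, so
we may take $R=6\|Y\|_\infty$ and $V\le6p\|Y\|_F^2$. Thus, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
\Big|\sum_{e\in\Omega}Y_e-p\sum_{e\in[n]^3}Y_e\Big|\le4\sqrt{pt}\,\|Y\|_F+4t\,\|Y\|_\infty .
\end{equation}

\subsection{Proof of Theorem \ref{thm:norm}}

Assume $\|X\|_\infty=1$, and put $A=\PO(X)-pX$ and $D=pn+L$. Apply \eqref{eq:bern} with $t=12L$ to
the indicator of each fiber. Except with probability $2n^{-10}$, for all $i,j$,
\begin{equation}\label{eq:fiber}
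\#\{k:(i,j,k)\in\Omega\}\le CD,\qquad\text{and hence}\qquad\sum_k|A_{ijk}|\le CD .
\end{equation}

{\em Sign vectors.} Let $x,y,z\in\{0,\pm1\}^n$ have supports of sizes $s_1,s_2,s_3\ge1$. By symmetry
we may assume that $s_3$ is the largest. For a given $s_3$ there are at most
$(2n+1)^{3s_3}\le n^{9s_3}$ such triples. Apply \eqref{eq:bern} to $Y=X\circ(x\otimes y\otimes z)$
with $t=20s_3L$, and use $ps_3\le D$. Except with probability
$\sum_{s\ge1}2n^{-11s}\le2n^{-10}$, all triples satisfy
\[
|A[x,y,z]|\le C\,(G+s_3L),\qquad\text{where } G=\sqrt{s_1s_2s_3DL}.
\]
By \eqref{eq:fiber} they also satisfy $|A[x,y,z]|\le Cs_1s_2D$. Now $G$ is the geometric mean of
$s_3L$ and $s_1s_2D$, so one of these two numbers is at most $G$. In either case
\begin{equation}\label{eq:flat}
|A[x,y,z]|\le CG=C\sqrt{DL}\;\|x\|_2\|y\|_2\|z\|_2 .
\end{equation}

{\em Unit vectors.} Let $a_1\ge\dots\ge a_n$ be the absolute values of the entries of a unit vector
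$x$, and put $a_{n+1}=0$. Let $x^{(k)}$ carry the signs of $x$ on its $k$ largest entries and vanish
elsewhere. Then $x=\sum_k(a_k-a_{k+1})x^{(k)}$, and
\[
\sum_k(a_k-a_{k+1})\|x^{(k)}\|_2\le\sum_ka_k\big(\sqrt k-\sqrt{k-1}\big)
\le\Big(\sum_{k\le n}\frac1k\Big)^{1/2}\le\sqrt{1+L}.
\]
Expanding all three arguments in this way, \eqref{eq:flat} gives
$\|A\|\le C\sqrt{DL}\,(1+L)^{3/2}$.\qed

\subsection{Proof of Lemma \ref{lem:regular}}

We use \eqref{eq:alpha} throughout. It gives $\sqrt n\ge\alpha^{1/3}\ge C_0^{1/3}\mu^2$, so
\eqref{eq:fiber} yields
\[
\sum_kW_{ijk}\le Cn^{3/2}\big(n^{-1/2}+L/\alpha\big)\le n^{3/2}/\mu^2,
\]
which is \eqref{R1}. Theorem~\ref{thm:norm} with $X=J$ yields
$b^3\|W-J\|\le C\mu^3L^2/\sqrt\alpha\le\eta$, which is \eqref{R2}.

For \eqref{R3}, apply \eqref{eq:bern} with $t=12L$ to
$Y=e_i\otimes(u_\ell\circ u_q)\otimes(u_\ell\circ u_q)$. The entries of $Y$ sum to
$\mathbf 1_{\ell=q}$, and $\|Y\|_F\le b^2$, $\|Y\|_\infty\le b^4$. So the left side of \eqref{R3} is
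at most $C(y+y^2)$, where
\[
y=b^2\sqrt{L/p}=\mu^2n^{-1/4}\sqrt{L/\alpha}\le\frac{n^{-1/4}}{\sqrt{C_0}\,r^2\kappa^2}
=\frac{\eta\delta}{c^2\sqrt{C_0}} .
\]
This proves \eqref{R3}. The total failure probability is at most
$6n^{-10}+2nr^2n^{-12}\le n^{-8}$.\qed

\subsection{Proof of Lemma \ref{lem:init}}

The error $E=W\circ T-T$ satisfies
\[
E[x,y,z]=\sum_\ell\sigma_\ell\,(W-J)[x\circ u_\ell,\,y\circ u_\ell,\,z\circ u_\ell],\qquad
E[e_i,u_q,u_q]=\sum_\ell\sigma_\ell u_\ell(i)\big(\ip{P_\ell}{P_q}_{(i)}-\mathbf 1_{\ell=q}\big).
\]
So \eqref{R2} gives $\|E\|\le c\smin$, and \eqref{R3} gives $\|E[I,u_q,u_q]\|_2\le c\delta\smin$.

We show by induction that each round outputs a pair with $\|v-u_q\|_2\le\delta/2$ and
$|\lambda-\sigma_q|\le\delta\sigma_q$ for a new index $q$. Let $\Lambda$ be the set of indices not
yet found, and let $\bar\sigma=\max_{q\in\Lambda}\sigma_q$. The current tensor is $S=T_\Lambda+F$,
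where
\[
T_\Lambda=\sum_{q\in\Lambda}\sigma_qu_q^{\otimes3},\qquad
F=E+\sum_{\ell\notin\Lambda}\big(\sigma_\ell u_\ell^{\otimes3}-\lambda_\ell v_\ell^{\otimes3}\big).
\]
Let $q\in\Lambda$. By \eqref{eq:facts}, and because $|\ip{v_\ell}{u_q}|\le\delta$ for
$\ell\notin\Lambda$,
\[
\|F\|\le c\smin+4r\smax\delta\le5c\smin,\qquad
\|F[I,u_q,u_q]\|_2\le c\delta\smin+2r\smax\delta^2\le3c\delta\smin .
\]

{\em Local convergence.} Suppose $\sigma_q\ge\bar\sigma/2$, and let $x=u_q+d$ be a unit vector with
$h=\|d\|_2\le1/20$. Since $2\ip{u_q}{d}=-h^2$, we have
$T_\Lambda[I,x,x]=\sigma_q(1-h^2)u_q+T_\Lambda[I,d,d]$, and the last term has norm at most
$\bar\sigma h^2$. Also $F[I,x,x]$ is within $2h\|F\|$ of $F[I,u_q,u_q]$. Hence
\begin{equation}\label{eq:power}
\|S[I,x,x]-\sigma_qu_q\|_2\le\sigma_q\,(3h^2+10ch+3c\delta).
\end{equation}
By \eqref{eq:facts}, the next iterate is within $h/2+6c\delta\le1/20$ of $u_q$. After $N$ steps the
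distance is at most $2^{-N}/20+12c\delta\le\delta/2$. At such a point, \eqref{eq:power} and
$\ip{u_q}{x}=1-h^2/2$ give $|S[x,x,x]-\sigma_q|\le\delta\sigma_q$.

{\em Selection.} Some start is within $1/20$ of a remaining factor of weight $\bar\sigma$. By local
convergence, the selected vector $x$ therefore has $S[x,x,x]\ge(1-\delta)\bar\sigma$, and so
\[
\sum_{q\in\Lambda}\sigma_q\ip{u_q}{x}^3\ge(1-\delta)\bar\sigma-\|F\|\ge(1-6c)\bar\sigma .
\]
As $\sum_q\ip{u_q}x^2\le1$, some $q\in\Lambda$ has $\sigma_q\ip{u_q}x\ge(1-6c)\bar\sigma$. Then
$\sigma_q\ge\bar\sigma/2$ and $\|x-u_q\|_2\le\sqrt{12c}\le1/20$. Local convergence applies to the
last $N$ steps and completes the induction.

{\em Clipping.} Since $\|u_q\|_\infty\le b$, clipping does not increase the distance to $u_q$. The
clipped vector thus has length at least $1/2$. After rescaling, its entries are at most $2b$ in
absolute value, and it is within $\delta$ of $u_q$ by \eqref{eq:facts}.\qed

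\section{Proof of Theorem \ref{thm:contract} for Alternating Minimization}\label{app:altmin}

Fix $q$, and let $W$ be the mask used to compute $w_q$. Put $d_\ell=v_\ell-u_\ell$ and
$Q_\ell=v_\ell\otimes v_\ell$, so that $Q_\ell-P_\ell=d_\ell\otimes v_\ell+u_\ell\otimes d_\ell$. By
\eqref{R1} and the symmetry of $W$, any vectors $x,y$ satisfy
\[
\|x\otimes y\|_{(i)}=\|y\otimes x\|_{(i)}\le n^{1/4}\,\|x\|_2\|y\|_\infty/b .
\]
Hence $\|Q_\ell-P_\ell\|_{(i)}\le3n^{1/4}h\le3\eta$. Define vectors $f_\ell,g_\ell\in\R^n$ by
\[
f_\ell(i)=\ip{P_\ell-Q_\ell}{Q_q}_{(i)},\qquad g_\ell(i)=\ip{Q_\ell}{Q_q}_{(i)} .
\]
By \eqref{R3}, all $\|P_\ell\|_{(i)}$ and $\|Q_\ell\|_{(i)}$ are within $4\eta$ of $1$. The
Cauchy--Schwarz inequality and \eqref{R3} then give
\begin{equation}\label{eq:coef}
\|f_\ell\|_\infty\le4\eta\ \text{ for all }\ell,\qquad
\|g_\ell\|_\infty\le8\eta\ \text{ for }\ell\ne q,\qquad g_q(i)\ge\tfrac12\ \text{ for all }i .
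\end{equation}

The least squares problem separates over slices: $w_q(i)$ minimizes
\[
\Big\|\sum_\ell\sigma_\ell u_\ell(i)P_\ell-w(i)\,Q_q-
\sum_{\ell\ne q}\lambda_\ell v_\ell(i)Q_\ell\Big\|_{(i)} .
\]
Write $z=w_q-\sigma_qu_q$ for the new error and $z_\ell=\lambda_\ell v_\ell-\sigma_\ell u_\ell$ for
the old errors. The normal equations read
\begin{equation}\label{eq:normal}
g_q\circ z=\sum_\ell\sigma_\ell\,f_\ell\circ u_\ell-\sum_{\ell\ne q}g_\ell\circ z_\ell .
\end{equation}
We estimate this identity in two norms.

{\em Maximum norm.} Since $\|z_\ell\|_\infty\le4\sigma_\ell b$, the bounds \eqref{eq:coef} give
\[
\|z\|_\infty\le2r\smax(4+32)\,\eta b=72c\,\smin b\le\sigma_qb/100 .
\]

{\em Euclidean norm.} Split $W=J+(W-J)$ in the definition of $f_\ell$. For a unit vector $x$,
\[
\ip{x}{f_\ell\circ u_\ell}=\big(\ip{u_\ell}{v_q}^2-\ip{v_\ell}{v_q}^2\big)\ip{x}{u_\ell}
-(W-J)\big[x\circ u_\ell,\ d_\ell\circ v_q,\ (u_\ell+v_\ell)\circ v_q\big].
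\]
The first term is at most $4h^2$ in absolute value. Indeed $1-\ip{u_q}{v_q}^2\le h^2$, while for
$\ell\ne q$ both inner products with $v_q$ are at most $2h$ in absolute value. By \eqref{R2}, the
second term is at most $(\eta/b^3)\cdot b\cdot2bh\cdot4b=8\eta h$ in absolute value. So
$\|f_\ell\circ u_\ell\|_2\le12\eta h$. Since $\|z_\ell\|_2\le2\sigma_\ell h$, \eqref{eq:coef} and
\eqref{eq:normal} give
\[
\|z\|_2\le2r\smax(12+16)\,\eta h=56c\,\smin h\le\sigma_qh/100 .
\]

Therefore the new weight $\|w_q\|_2$ is within $\sigma_qh/100$ of $\sigma_q$. The new vector
$w_q/\|w_q\|_2$ is within $h/50$ of $u_q$ by \eqref{eq:facts}, and its entries are at most
$1.01b/0.99\le2b$ in absolute value.\qed

\section{Proof of Theorem \ref{thm:unique} for Uniqueness}\label{app:unique}

For matrices $A_1,A_2,A_3$ with $r$ columns, let $\cp{A_1,A_2,A_3}$ be the tensor with entries
$\sum_\ell\sigma_\ell A_1(i,\ell)A_2(j,\ell)A_3(k,\ell)$. Every tensor $S$ of rank at most $r$ has
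this form, and $T=\cp{U,U,U}$. Let $\nu(S)\le3n$ be the least number of rows in which such a triple
for $S$ differs from $(U,U,U)$. Let $Z(S)\subseteq[n]^3$ be the support of $S-T$.

{\em Few differing entries mean few differing rows.} We claim that
\begin{equation}\label{eq:rows}
\nu(S)\le\theta\,|Z(S)|,\qquad\text{where }\theta=6\mu^6r^3/n^2 .
\end{equation}
Write $A[H]$ for the rows of $A$ indexed by $H$. Draw three independent $r$-subsets $H_1,H_2,H_3$ of
$[n]$, each equal to $H$ with probability $(\det U[H])^2$. By the Cauchy--Binet formula these
probabilities sum to $1$. The same formula shows that an index $i$, with row $y$ in $U$, is omitted
with probability $\det(I-y^\top y)=1-\|y\|_2^2$. So it is included with probability at most
$\rho=\mu^2r/n$.

Let $X$ be the number of points of $Z(S)$ in $H_1\times H_2\times H_3$. Let $Y$ be the sum of the
numbers of its points in $[n]\times H_2\times H_3$, in $H_1\times[n]\times H_3$ and in
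$H_1\times H_2\times[n]$.

Suppose that $X=0$, and let $S=\cp{A_1,A_2,A_3}$. Then
\[
\cp{A_1[H_1],A_2[H_2],A_3[H_3]}=\cp{U[H_1],U[H_2],U[H_3]} .
\]
Each $U[H_a]$ is invertible, so the fibers of the right side in each direction span $\R^r$. Hence
each $A_a[H_a]$ is invertible. Applying $A_aA_a[H_a]^{-1}$ in direction $a$ to both sides gives
\[
S=\cp{B_1,B_2,B_3},\qquad B_a=A_aA_a[H_a]^{-1}U[H_a],\qquad B_a[H_a]=U[H_a].
\]
The restriction of $S-T$ to $\{i\}\times H_2\times H_3$ is now the matrix
\[
U[H_2]\ \mathrm{diag}\big(\sigma_\ell\,(B_1-U)(i,\ell)\big)_{\ell\le r}\ U[H_3]^\top,
\]
which is nonzero whenever row $i$ of $B_1$ differs from that of $U$. The same holds in the other two
directions, so $\nu(S)\le Y$.

Whatever the value of $X$, it follows that $\nu(S)\le Y+3nX$. Taking expectations and using
$n\rho\ge1$, we get $\nu(S)\le(3\rho^2+3n\rho^3)|Z(S)|\le6n\rho^3|Z(S)|$. This is \eqref{eq:rows}.

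{\em Counting supports.} Fix $m\ge1$ and put $s=\lfloor\theta m\rfloor$. If $|Z(S)|=m$, then
$1\le\nu(S)\le s$. So $m\ge1/\theta$, and there are at most $(3n)^s$ choices for the set of changed
rows. Fix one choice and treat the entries of these rows as variables. There are at most $rs$ of
them, and each entry $\phi_e$ of $S-T$ is a polynomial of degree at most one in each.

We now argue as in \cite{RBG01}. For each support $Z$ of size $m$ that occurs, form the product
$\prod_{e\in Z}\phi_e$. It is nonzero at a point that gives the support $Z$, and zero at any point
that gives a different support of size $m$. These products are therefore linearly independent. They
have degree at most $m$ in each variable, so there are at most $(m+1)^{rs}$ of them.

In total, at most $(3n)^s(n^3+1)^{rs}\le n^{7r\theta m}$ sets of size $m$ occur as $Z(S)$. Each
meets at least $m/6$ orbits. Since $p\ge108\,r\theta L$, each avoids $\Omega$ with probability at
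most $e^{-pm/6}\le n^{-18r\theta m}$. So the probability that some $S\ne T$ agrees with $T$ on
$\Omega$ is at most $\sum_{1/\theta\le m\le n^3}n^{-11r\theta m}\le n^{-8}$.\qed

\section{Adequate Starts in Polynomial Time}\label{app:starts}

Following \cite{MS18,CLPC22}, we estimate the span of the factors from an unfolding and then
diagonalize random contractions. Write $\overline X$ for the $n\times n^2$ matrix with columns
$X[I,e_j,e_k]$. The union of two independent samples of rate $p/2$ has rate at most $p$. So, by
randomly discarding and labeling revealed orbits, we can extract two such samples from $\Omega$. Let
$W'$ and $W''$ be their masks, and let $V\in\R^{n\times r}$ hold the top $r$ left singular vectors
of
\[
M=\overline{W'\circ T}\ \big(\overline{W''\circ T}\big)^{\top}.
\]
Draw $\lceil20L\rceil$ independent vectors $g\sim\mathcal N(0,VV^\top)$. The \emph{spectral starts}
consist of an orthonormal eigenbasis of each matrix $(W\circ T)[I,I,g]$, taken with both signs. The
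same list is used in every round.

\begin{lemma}\label{lem:starts}
If $p\ge p_0$, the spectral starts are adequate with probability at least $1-n^{-7}$.
\end{lemma}

We use two standard facts.
\begin{itemize}
\item {\em Matrix Bernstein inequality} \cite[Theorem 1.6]{Tro12}. Let $Y_k$ be independent centered
$d_1\times d_2$ matrices of norm at most $R$, and let $\sum\mathbb E\,Y_kY_k^\top$ and
$\sum\mathbb E\,Y_k^\top Y_k$ have norm at most $v$. Then $\|\sum Y_k\|\ge t$ with probability at
most $(d_1+d_2)\exp(-t^2/(2v+2Rt/3))$.
\item {\em Davis--Kahan theorem} \cite[Corollary 1]{YWS15}. Let a simple eigenvalue of a symmetric
matrix be at distance at least $\gamma$ from the others. A symmetric perturbation $B$ moves its unit
eigenvector, up to sign, by at most $2^{3/2}\|B\|/\gamma$.
\end{itemize}

\begin{proof}
Let $E=W\circ T-T$, and define $E'$ and $E''$ in the same way. Put $K=\mu^3r\smax$, so that
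$\|T\|_\infty\le Kn^{-3/2}$, and put $\beta=K\sqrt{L/\alpha}$. By \eqref{eq:alpha} we have
$\beta\le\smin/(\sqrt{C_0}\,\kappa)$ and $pn+L\le2\alpha/r$. Theorem~\ref{thm:norm} then gives,
except with probability $8n^{-10}$,
\begin{equation}\label{eq:Esmall}
\|E\|,\ \|E'\|\ \le\ \frac{CKL^2}{\sqrt{\alpha r}}\ \le\ \frac{C\smin}{\sqrt{C_0}\,r^{3/2}} .
\end{equation}

{\em The subspace.} Fix a matrix $X$ with $n^2$ columns $X_{jk}$ and at most $n^2$ rows. Then
$\overline{E'}X^\top=\sum_O\xi_OZ_O$, summed over orbits, where
$Z_O=\sum_{(i,j,k)\in O}T_{ijk}\,e_iX_{jk}^\top$. The $\xi_O$ are independent and centered, and both
$|\xi_O|$ and $\mathbb E\,\xi_O^2$ are at most $2/p$. By Cauchy--Schwarz within orbits,
\[
\sum_OZ_OZ_O^\top\preceq6\|T\|_\infty^2\|X\|_F^2\,I,\qquad
\sum_OZ_O^\top Z_O\preceq6\|T\|_\infty^2\,n\,XX^\top .
\]
So, except with probability $n^{-9}$,
\[
\|\overline{E'}X^\top\|\le C\beta n^{-3/4}\max\big\{\|X\|_F,\sqrt n\,\|X\|\big\}
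+C\,\frac{\beta^2}{K}\max_{j,k}\|X_{jk}\|_2 ,
\]
and likewise for $E''$. Taking $X=I$ gives $\|\overline{E'}\|\le C\beta n^{1/4}$. Next take
$X=\overline T$ for $E'$ and, conditionally on $W'$, take $X=\overline T+\overline{E'}$ for $E''$.
Both matrices have $n$ rows and norm at most $\smax+C\beta n^{1/4}$. By \eqref{eq:Esmall}, their
columns have length at most $2K$. Adding the two bounds,
\[
\|M-\overline T\,\overline T^\top\|\le C(\beta\smax+\beta^2)\le\smin^2/4 .
\]
The matrix $\overline T\,\overline T^\top=U\,\mathrm{diag}(\sigma_\ell^2)\,U^\top$ has rank $r$. So,
with $\Pi=I-VV^\top$, we get $\|\Pi M\|\le\smin^2/4$. Hence
$\|\Pi\,\overline T\,\overline T^\top\|\le\smin^2/2$ and $\|\Pi U\|\le1/2$.

{\em The factors.} The Gaussian vector $U^\top g$ has covariance
$I-U^\top\Pi U\succeq\frac34I$. Given its other coordinates, $\ip{u_q}g$ therefore has density at
most $1/2$. Consider $T[I,I,g]=\sum_\ell\sigma_\ell\ip{u_\ell}g\,u_\ell u_\ell^\top$. With
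probability at least $3/4$, the eigenvalue belonging to $u_q$ is at distance at least $\smin/(4r)$
from $0$ and from the other $r-1$ coefficients. By Markov's inequality, $\|g\|_2\le2\sqrt r$ with
probability at least $3/4$.

When both events occur, the perturbation $E[I,I,g]$ has norm at most $2\sqrt r\,\|E\|$. By
Davis--Kahan and \eqref{eq:Esmall}, some start is then within $C/\sqrt{C_0}\le1/20$ of $u_q$. So
each draw of $g$ succeeds for $u_q$ with probability at least $1/2$. The total failure probability
is at most $8n^{-10}+3n^{-9}+r\,2^{-20L}\le n^{-7}$.
\end{proof}

\end{document}
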